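# Global convergence and winning lottery tickets for wide restricted Boltzmann machines learning uncorrelated patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the training dynamics of a restricted Boltzmann machine (RBM) with $N$ visible and $P$ hidden units in the teacher–student setting. The teacher has any fixed number of uncorrelated patterns and any fixed temperature. We let $N\to\infty$ and then $P\to\infty$. Training uses exact gradients in continuous time: either likelihood ascent from small random weights with at least $N\log^4N$ examples, or Langevin sampling started from the prior with at least $N^3$ examples. We prove that the student recovers the teacher. Each pattern is learned by the single unit with the largest initial overlap in absolute value, and all other units vanish. Learning occurs after a Gaussian plateau of length of order $P/\log P$, whose constant and Gumbel fluctuations we compute. We deduce the lottery ticket hypothesis for this model and find the distribution of the winning tickets. After magnitude pruning and rewinding, the student learns before a freshly initialized student of the same size has started to. With at least four patterns and teacher inverse temperature at least four, the fresh student is also trapped by a spurious optimum with positive probability in the large-$N$ dynamics.

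## 1. Introduction

Restricted Boltzmann machines (RBM) are generative models trained by climbing a non-concave likelihood (Hinton, 2002). Much of their theory comes from the *teacher–student setting*, where one RBM is trained on samples of another (Barra, Genovese, Sollich, & Tantari, 2017; Hou, Wong, & Huang, 2019). Using the replica method, Thériault, Tosello, and Tantari (2025) described the equilibrium of this problem for any finite number of hidden units. For uncorrelated teacher patterns, they found that an overparameterized student assigns one unit to each pattern and does not use the others.

They connected this solution to the lottery ticket hypothesis (Frankle & Carbin, 2019) through an experiment. A wide student is trained, its largest patterns are kept, and these are reset to their initial values. The resulting small student learns faster than one with fresh random weights. They left open the analysis of this dynamics and the distribution of the winning initial conditions. Both problems rest on a more basic one, which an equilibrium calculation cannot settle: does training from random weights find the teacher at all?

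Earlier work on RBM dynamics describes the first stages of learning (Bachtis, Biroli, Decelle, & Seoane, 2024; Decelle, Fissore, & Furtlehner, 2018) or the stability of fixed points (Karakida, Okada, & Amari, 2016). Xu, Krzakala, and Zdeborová (2025) derived rigorous high-dimensional equations for training and located the weak recovery threshold. Khoo and Pan (2026) proved that RBMs can fit certain Ising models in variational inference. To our knowledge, convergence to the teacher from random weights has not been proved for an RBM with several binary hidden units.

The closest results concern other models. Zhou, Xu, Fazel, and Du (2025) proved global convergence for overparameterized Gaussian mixtures under a separation condition. Selection by the largest initial overlaps is known in tensor problems and in two-layer networks (Ben Arous, Gerbelot, & Piccolo, 2024; Ge, Ren, Wang, & Zhou, 2021; Ren, Nichani, Wu, & Lee, 2025). Initial alignment has also been proposed as the origin of lottery tickets (Pinson, 2026; Tian, Jiang, Gong, & Morcos, 2019; Zhou, Ge, & Jin, 2021). We owe the picture of a race between units to these works. The theorem of Malach, Yehudai, Shalev-Shwartz, and Shamir (2020) addresses a different question, namely the existence of good untrained subnetworks.

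In this work, we solve the training dynamics of a wide student with an uncorrelated teacher, taking the input dimension to infinity before the width. In Section 2, we define the model and two training protocols, both of which use more than a linear number of examples. In Section 3.1, we reduce them to one finite-dimensional flow. In Section 3.2, we prove our main result: this flow converges to the teacher at every temperature, with explicit winners and learning times. In Section 3.3, we obtain the law of the winning tickets and compare them with random ones. The proofs are in the Appendices.

## 2. Model

We consider RBMs without biases, with visible and hidden units in $\{-1,+1\}$. Given patterns $\xi^1,\dots,\xi^P\in\mathbb R^N$ and an inverse temperature $\beta>0$, we set $\theta_\mu=\beta\xi^\mu/\sqrt N$ and $\theta=(\theta_1,\dots,\theta_P)$. The visible layer has the law

$$\pi_\theta(\sigma)\propto\prod_{\mu=1}^P\cosh(\theta_\mu\cdot\sigma).$$

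The teacher has $K=P^*$ patterns and inverse temperature $b=\beta^*>0$. Its patterns are the columns of an $N\times K$ matrix $\Xi$ with i.i.d. entries, either uniform on $\{-1,+1\}$ or standard Gaussian. Its weights are $\theta^*=b\,\Xi/\sqrt N$.

The student has real weights and receives $M$ independent examples $\sigma^a\sim\pi_{\theta^*}$. The gradient of its average log-likelihood is

$$\hat F_\mu(\theta)=\frac1M\sum_{a=1}^M\sigma^a\tanh(\theta_\mu\cdot\sigma^a)-\mathbb E_{\pi_\theta}\big[\sigma\tanh(\theta_\mu\cdot\sigma)\big].$$

Training starts from $\theta(0)=\delta\,\Gamma$, where $\Gamma$ is an independent $N\times P$ standard Gaussian matrix. We study two protocols.

- **Maximum likelihood (ML).** Here $\dot\theta=\hat F(\theta)$, with $\delta=N^{-2}$ and $M\ge N\log^4N$.
- **Langevin dynamics (LD).** Here $d\theta=\big[\hat F(\theta)-\frac{N}{M\beta^2}\theta\big]dt+\sqrt{2/M}\,d\mathcal B$, with $\mathcal B$ a standard Brownian motion, $\delta=\beta/\sqrt N$ and $M\ge N^3$.

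LD starts from the standard Gaussian prior on $\xi$ and has the posterior as its stationary law. It is the overdamped, exact-gradient form of the algorithm of Thériault et al. (2025).

Let $U=\Xi(\Xi^T\Xi)^{-1/2}$, so that $\theta^*=bU+o(1)$. The rescaled initial overlaps form the $K\times P$ standard Gaussian matrix

$$G=U^T\Gamma=(g_1,\dots,g_P).$$

We write $g_{\mu k}$ for the $k$-th coordinate of $g_\mu$, and similarly for other matrices.

A $K\times P$ matrix is *one-to-one* if $K$ of its columns are $\pm be_1,\dots,\pm be_K$ and the others vanish. We write $\operatorname{dist}(W)$ for the Frobenius distance from $W$ to these matrices, and $\operatorname{dist}(\theta)$ for the distance from $\theta$ to their images under $U$.

## 3. Results and discussion

### 3.1. Limiting dynamics

Let $p_*$ be the law of $x=b\tau+z\in\mathbb R^K$, where $\tau$ is uniform on $\{-1,+1\}^K$ and $z$ is an independent standard Gaussian vector. For $W=(w_1,\dots,w_P)\in\mathbb R^{K\times P}$, let

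$$p_W(x)\propto e^{-|x|^2/2}\prod_\mu\cosh(w_\mu\cdot x).$$

Write $\mathbb E_*$ and $\mathbb E_W$ for the two expectations. Gradient descent on $L(W)=\mathrm{KL}(p_*\|p_W)$ is the flow

$$\dot w_\mu=F_\mu(W):=(\mathbb E_*-\mathbb E_W)\big[x\tanh(w_\mu\cdot x)\big].\tag{1}$$

For each $G$, Eq. (1) has a unique solution $W_G$ such that $e^{-b^2t}W_G(t)\to G$ as $t\to-\infty$ (Lemma 2).

**Theorem 1.** *Fix $K,P,b,\beta$ and one of the two protocols. There is a deterministic time $t_N$ of order $\log N$, independent of $P$, such that for every fixed $T$,*

$$\sup_{|t|\le T}\|\theta(t_N+t)-UW_G(t)\|\to0$$

*in probability as $N\to\infty$. Moreover, $\sup_{t\le t_N-T}\|U^T\theta(t)\|\to0$ in probability as $N\to\infty$ and then $T\to\infty$.*

Only the matrix $G$ survives from the randomness of the initialization. The proof is in Appendix F.

### 3.2. Learning with a wide student

For each teacher pattern $k$, define its *winner* and its largest initial overlap by

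$$\mu_k=\arg\max_\mu|g_{\mu k}|,\qquad\gamma_k=\max_\mu|g_{\mu k}|.$$

Its *learning time* $T_k$ is the first time at which $\max_\mu|w_{\mu k}|=b/2$ along $W_G$.

**Theorem 2.** *Fix any $K\ge1$, $b>0$ and $\epsilon>0$, and let $G$ be standard Gaussian. The following hold for $W_G$ with probability tending to one as $P\to\infty$.*

*(a) Global convergence. The winners are distinct. As $t\to\infty$, the column $w_{\mu_k}$ converges to $b\operatorname{sign}(g_{\mu_kk})e_k$, and all other columns converge to zero. For a constant $C=C(K,b)$ and all $t>\max_kT_k$,*

$$\operatorname{dist}(W_G(t))^2\le\frac{C}{t-\max_kT_k}.$$

*(b) Gaussian plateau. For $0\le t\le(1-\epsilon)\min_kT_k$, all entries satisfy $|w_{\mu k}|\le\log P/\sqrt P$, and $p_W$ is within $\epsilon$ of $\mathcal N(0,(1+b^2)I)$ in total variation.*

*(c) Learning times. With an error that tends to zero in probability,*

$$T_k=\frac{3(1+b^2)}{4b^6}\,\frac{P}{\gamma_k^2-\frac32+o(1)}.\tag{2}$$

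The variables $\frac12[\gamma_k^2-2\log P+\log(\pi\log P)]$ converge to independent standard Gumbel variables. Eq. (2) therefore gives the joint fluctuations of the learning times, as well as their common leading order

$$T_k\sim\frac{3(1+b^2)}{8b^6}\,\frac{P}{\log P}.$$

The winner of pattern $k$ and the expansion (2) depend only on the $k$-th row of $G$. This is a dynamical counterpart of the factorization over patterns conjectured by Barra et al. (2017). Unlike the final performance, the learning time depends strongly on the width.

The proof follows the student through three stages.

1. **Fitting the covariance.** All units grow together until $w_\mu\approx\sqrt{a_*/P}\,g_\mu$, with $a_*=b^2/(1+b^2)$. Collectively they form a Gaussian model with the right covariance, although none has learned a pattern. A similar preference for low-order statistics was found in classifiers by Refinetti, Ingrosso, and Goldt (2023).
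2. **The race.** The fourth cumulant of the data is still unexplained. It drives each entry by $\dot w_{\mu k}\approx\frac23b^4w_{\mu k}^3$, so the largest entry of each row escapes first.
3. **The takeover.** The winner replaces the Gaussian background in its own direction, and the background stays in place in the other directions.

The third stage is the main difficulty. In Ren et al. (2025), the unused neurons have a negligible effect on the network. Here they carry a finite part of the model, which must be handed over to the winners. Lemma 4 shows that this transfer cannot stall at any temperature. Each takeover must also preserve the ranking in the unfinished races, where the initial relative lead is only of order $1/\log P$. We prove this with a Lyapunov function that measures the failure of factorization (Appendix D).

### 3.3. The lottery ticket hypothesis

By Theorem 2, magnitude pruning keeps the winners. The ticket is thus the $K\times K$ matrix $G^{\rm win}=(g_{\mu_1},\dots,g_{\mu_K})$. Let $S$ be the diagonal matrix of the signs of its diagonal entries. Let $v_*(t)$ be the solution of Eq. (1) for $K=P=1$ and $G=1$, which increases from $0$ to $b$.

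**Theorem 3.** *Fix $K\ge1$ and $b>0$.*

*(a) Law of the tickets. As $P\to\infty$, the entries of $G^{\rm win}$ become independent. The off-diagonal entries become standard Gaussian. Each diagonal entry has a uniform sign, and its square is $2\log P-\log(\pi\log P)+2\mathcal G_k$, with $\mathcal G_k$ asymptotically standard Gumbel.*

*(b) Retraining. In probability as $P\to\infty$,*

$$\sup_{t\in\mathbb R}\Big\|W_{G^{\rm win}}(t)-v_*\Big(t+\frac{\log(2\log P)}{2b^2}\Big)S\Big\|\to0.$$

*(c) Losing tickets. Let $K\ge4$ and $b\ge4$, and let $G'$ be a $K\times K$ standard Gaussian matrix. There is $c>0$ such that, with probability at least $c$, the trajectory $W_{G'}$ satisfies $\operatorname{dist}(W_{G'}(t))\ge c$ at all times and converges to a local minimum of $L$ that is not global.*

Part (c) shows that Theorem 2(a) needs some overparameterization. The traps consist of three-pattern mixtures, like the spurious states of the Hopfield model (Amit, Gutfreund, & Sompolinsky, 1985). The range includes the values $P^*=4$ and $\beta^*=4$ used by Thériault et al. (2025).

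We can now return to their experiment. *Student 0* has $P$ units and is trained until time $t_N+P$. *Student B* consists of its $K$ columns of largest norm, reset to their initial values. *Student A* has $K$ freshly initialized units.

**Corollary.** *Fix $K,b,\beta$, either protocol, and $\epsilon>0$. There is a constant $C_\epsilon$ such that the following hold with probability tending to one as $N\to\infty$ and then $P\to\infty$.*

1. *Student 0 ends with $\operatorname{dist}(\theta)\le\epsilon$, and pruning keeps exactly the units $\mu_1,\dots,\mu_K$.*
2. *At time $t_N-\frac{\log\log P}{2b^2}+C_\epsilon$, student B has $\operatorname{dist}(\theta)\le\epsilon$, while student A still has $\|U^T\theta\|\le\epsilon$.*

*If $K\ge4$ and $b\ge4$, there is also $c>0$ such that, for every fixed $T$ and all large $N$, student A has $\operatorname{dist}(\theta)\ge c$ up to time $t_N+T$ with probability at least $c$.*

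Under LD, the winning patterns start with a magnetization of only about $\sqrt{2\log P/N}$. This agrees with the observation of Thériault et al. (2025) that winners do not start with a large magnetization. What distinguishes them is that their small projections on the teacher's subspace point along distinct teacher patterns.

## 4. Conclusion

For uncorrelated teacher patterns, with $N\to\infty$ before $P\to\infty$, we proved that a wide RBM finds its teacher from random weights under both training protocols. Width supplies an exceptionally aligned unit for each pattern, and this removes the traps that a narrow student can meet. Its cost is a plateau of length of order $P/\log P$. Pruning and rewinding keep the aligned units and remove the plateau.

Our results do not cover the exact conditions of the simulations of Thériault et al. (2025), which use $P=8$, at most $N$ examples, momentum and contrastive divergence. Finite data load and correlated teacher patterns remain open. In the correlated case, the fourth cumulant tensor is no longer diagonal in the basis of the patterns, so the first winner need not point towards any one of them.

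## Appendix A. Definitions and tools

### A.1. Conventions

In Appendices A–E, the constants $C,c>0$ and those in $O(\cdot)$ do not depend on $P$, and $o(1)$ refers to $P\to\infty$. For a function of $x$, the notation $f=O(\epsilon)$ means $|f(x)|\le C\epsilon(1+|x|)^C$. We set

$$\phi=\log\cosh,\quad s_*=1+b^2,\quad a_*=\frac{b^2}{s_*},\quad\kappa=\frac{2b^4}3,\quad\Lambda=\log P,\quad\rho=\frac\Lambda{\sqrt P},$$

$$\Delta=\mathbb E_*-\mathbb E_W,\qquad B=\Delta[xx^T],\qquad h(x)=\sum_\mu\phi(w_\mu\cdot x).$$

Under $p_*$, the coordinates are independent and symmetric, with $\mathbb E_*x_k^2=s_*$ and $\mathbb E_*x_k^4=3s_*^2-2b^4$. Eq. (1) commutes with permutations and sign changes of the units.

At each stage we designate a set of small units as the *background*, and define

$$A=\sum_{\rm background}w_\mu w_\mu^T,\qquad r=\sum_{\rm background}|w_\mu|^4.$$

The contribution of these units to $h$ is at most $\frac12x^TAx$, and it equals $\frac12x^TAx+O(r)$.

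### A.2. Three lemmas

Call a function $h$ *admissible* if $0\le h\le\frac{\bar a}2|x|^2+C|x|$ for a fixed $\bar a<1$. Write $\mathbb E_h$ for the expectation with density proportional to $e^{h-|x|^2/2}$.

**Lemma 1.** *Let $h$ and $h_0$ be admissible, with $h=h_0+u+O(\epsilon^2)$, $u=O(\epsilon)$ and $\epsilon\le1$. For $f=O(1)$,*

$$\mathbb E_hf=\mathbb E_{h_0}f+\operatorname{Cov}_{h_0}(f,u)+O(\epsilon^2).$$

*Proof.* All moments are uniformly bounded along the segment from $h_0$ to $h$. The first two derivatives of the expectation of $f$ along this segment are the joint cumulants of $f$ with one and two copies of $h-h_0$. Taylor's formula gives the claim. ∎

Whenever the student's $h$ is admissible, expanding $\tanh$ in Eq. (1) gives

$$\dot w_\mu=Bw_\mu-\tfrac13\Delta\big[x(w_\mu\cdot x)^3\big]+O(|w_\mu|^5).\tag{A.1}$$

**Lemma 2.** *For fixed $P$, the solution $W_G$ exists for all times and is unique. It is continuous in $G$, uniformly on each half-line $(-\infty,T]$. Moreover, $W_G(t)=e^{b^2t}G+O(e^{3b^2t})$ as $t\to-\infty$, locally uniformly in $G$, and $W_{cG}(t)=W_G(t+b^{-2}\log c)$ for $c>0$.*

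*Proof.* The normalization of $p_W$ is proportional to $\mathbb E_\tau e^{|W\tau|^2/2}$. Hence $F$ is smooth, odd and of at most linear growth, with $DF(0)=b^2I$. Put $n=e^{b^2t}$ and $W=nX$. Then

$$\frac{dX}{dn}=\frac{F(nX)-b^2nX}{b^2n^2}.$$

The right side is smooth up to $n=0$ and is $O(n)$. The claims follow by solving this equation from $X(0)=G$. ∎

**Lemma 3.** *Let the units $\mu>K$ be the background, and let $Z=\sum_{k\le K}|w_k-be_k|^2+\frac12\operatorname{tr}A$. There is $c=c(K,b)>0$ such that $\dot Z\le-cZ^2$ whenever $Z\le c$.*

*Proof.* Let $d^2=\sum_k|w_k-be_k|^2+\|A\|^2$, so that $r\le Cd^2$. Define

$$u=\tfrac12x^TAx+\sum_k\big((w_k-be_k)\cdot x\big)\tanh(bx_k).$$

Then $h=\sum_k\phi(bx_k)+u+O(d^2)$. Eq. (1) and Lemma 1 give

$$\tfrac12\dot Z=\Delta\big[u+O(d^2)\big]=-\operatorname{Var}_*(u)+O(d^3).$$

The functions $1$, $x_kx_l$ with $k\le l$, and $x_l\tanh(bx_k)$ are linearly independent. Therefore $\operatorname{Var}_*(u)\ge cd^2$. For small $Z$ we have $cZ\le d\le C\sqrt Z$, which proves the claim. ∎

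### A.3. Typical initial conditions

For each $k$, the points $\frac12[g_{\mu k}^2-2\Lambda+\log(\pi\Lambda)]$ converge to a Poisson process of intensity $e^{-x}dx$ (Leadbetter, Lindgren, & Rootzén, 1983). The rows of $G$ are independent.

The law of large numbers, Chebyshev's inequality and Markov's inequality show that the following holds with probability $1-o(1)$.

**(G1)** We have $\|GG^T/P-I\|\le\Lambda/\sqrt P$, $\sum_\mu|g_\mu|^6\le CP$ and $|\frac1P\sum_\mu g_{\mu k}^3g_{\mu l}-3\delta_{kl}|\le1/\Lambda$. At most $P^{2/3}$ units have $|g_\mu|^2>\Lambda$.

For small fixed $\eta>0$, the next event has limiting probability arbitrarily close to one.

**(G2)** For all $k$, we have $|\gamma_k^2-2\Lambda+\log\Lambda|\le1/\eta$. Also $g_{\mu k}^2\le\gamma_k^2-\eta$ for $\mu\ne\mu_k$, and $|g_{\mu_kl}|\le1/\eta$ for $l\ne k$.

It suffices to prove Theorem 2 under (G1) and (G2), for fixed $\eta$ and large $P$. The winners are then distinct. Constants may depend on $\eta$ unless stated otherwise.

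## Appendix B. One unit against a Gaussian background

For $a<1$, put $s=1/(1-a)$ and consider the density $q_{v,a}(x)\propto e^{-x^2/(2s)}\cosh(vx)$ on $\mathbb R$. It is the equal mixture of $\mathcal N(\pm sv,s)$. Each coordinate of $p_*$ has law $q_{b,0}$. Define

$$\ell(v,a)=\mathrm{KL}(q_{b,0}\|q_{v,a})=\tfrac12\log s+\tfrac12sv^2-\tfrac12s_*a-\mathbb E_{b,0}\phi(vx)+\text{const}.$$

Its sublevel sets in $\{0\le a<1\}$ are compact. Its minimum on the line $v=0$ is $\ell_0=\ell(0,a_*)$. Let $\lambda=s_*-s-s^2v^2$ be the variance deficit. On a sublevel set, direct computation gives

$$\ell_a=-\tfrac12\lambda,\qquad-\ell_v=(\mathbb E_{b,0}-\mathbb E_{v,a})[x\tanh vx],$$

$$-\tfrac13(\mathbb E_{b,0}-\mathbb E_{v,a})x^4=\tfrac23(b^4-s^4v^4)+O(|\lambda|).\tag{B.1}$$

A winner of amplitude $v$ and a background of strength $a$ will approximately follow the flow

$$\dot v=-\ell_v,\qquad\dot a=2a\lambda,\tag{B.2}$$

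along which $\dot\ell=-\ell_v^2-a\lambda^2$.

**Lemma 4.** *For every $b>0$, the only equilibrium of Eq. (B.2) with $v>0$ and $0\le a<1$ is $(b,0)$.*

*Proof.* If $a=0$, the condition $\ell_v=0$ reads $\mathbb E_{b,0}[x\tanh vx]/v=1$. The left side is strictly decreasing in $v$, and $v=b$ is a solution.

If $a>0$, an equilibrium has $\lambda=0$. The two densities then have the same second moment, and $v<b$. We use a cut argument in the style of Karlin and Novikoff (1963). Regard even functions of $x$ as functions of $y=x^2$. For $x>0$,

$$\frac d{dy}\log\frac{q_{v,a}}{q_{b,0}}=\frac a2-\frac12\int_v^b\Big[\frac{\tanh tx}x+t\operatorname{sech}^2tx\Big]dt.$$

This derivative is strictly increasing and tends to $a/2>0$. Thus $q_{b,0}-q_{v,a}$ is positive on a bounded interval with endpoints $0\le y_1<y_2$, and negative outside its closure.

The function $x\tanh vx$ is strictly concave in $y$, because its derivative is $\frac12[\tanh(vx)/x+v\operatorname{sech}^2vx]$. Subtract from it its chord through $y_1$ and $y_2$. The result has the same sign as $q_{b,0}-q_{v,a}$ almost everywhere. The chord is affine in $x^2$, so it has the same mean under both densities. Hence $-\ell_v>0$, a contradiction. ∎

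**Lemma 5.** *Fix a sufficiently small $v_0>0$. Suppose that on $[0,t_2]$ we have $v>0$, $a\ge0$, $\ell\le\ell_0+1$ and*

$$\dot v=-\ell_v+O(jv),\qquad\dot a=2a\lambda+O(j),$$

*where $j\ge0$, $\int_0^{t_2}j=o(1)$, $v(0)=o(1)$ and $a(0)=a_*+o(1)$. Let $t'$ be the first time at which $v=v_0$, or $t'=t_2$ if there is none. Then $\ell\le\ell_0+o(1)$, and the following hold, with $C_b$ depending only on $b$.*

*(a) On $[0,t']$, we have $a\ge a_*/2$, $v\ge\frac23v(0)$ and*

$$\int(|\lambda|+v^4)\le C_bv_0^2,\qquad\int v\le\frac C{v(0)},\qquad\int v^2\le C\log\frac1{v(0)}.$$

*Also $2\kappa v(0)^2t'\le1+C_bv_0^2$. If $v(t')=v_0$, then $2\kappa v(0)^2t'\ge1-C_bv_0^2$.*

*(b) Let $d=|v-b|+a$ and $\lambda^+=\max(\lambda,0)$. On $(t',t_2]$, we have $v\ge c$ and $\int(d^2+\lambda^+)\le C$. For each $\epsilon>0$, we have $d\le\epsilon$ after time $t'+C(b,v_0,\epsilon)$.*

*Proof.* The bound on $\ell$ follows from $\dot\ell\le Cj$.

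(a) As long as $|\lambda|\le v_0$, we have $|a-a_*|\le C_bv_0$. Expanding $\tanh$ and using Eq. (B.1), we obtain

$$-\ell_v=\lambda v+\kappa v^3+O(|\lambda|v^3+v^5).\tag{B.3}$$

Since $\partial_a\lambda\le-1$ and $\partial_v\lambda=-2s^2v$, it follows that

$$\tfrac d{dt}|\lambda|\le-a_*|\lambda|+C_bv^4+Cj.$$

Therefore $|\lambda|\le C_bv_0^4<v_0$ on all of $[0,t']$, and $\int|\lambda|\le C_b\int v^4+o(1)$.

Write $\dot v=(\kappa v^2+\chi)v$, where $|\chi|\le C_b(|\lambda|+v^4)+Cj$. Integrating $v\dot v$ gives $\kappa\int v^4\le v_0^2(\frac12+\int|\chi|)$. For small $v_0$, these inequalities imply $\int(|\lambda|+v^4+|\chi|)\le C_bv_0^2$.

The function $\tilde v=v\exp(-\int_0^t\chi)$ therefore satisfies $\dot{\tilde v}=\kappa(1+O(v_0^2))\tilde v^3$. Separation of variables gives the remaining claims.

(b) By Eq. (B.3), $\ell=\ell_0-\kappa v^4/4+O(v^6)$ along the curve $\lambda=0$. Moving off this curve in the $a$ direction changes $\ell$ by $O(\lambda^2)$. At time $t'$, the state thus lies in the set

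$$\{v>0,\ a\ge0,\ \ell\le\ell_0-\kappa v_0^4/8\}.$$

Afterwards $\ell$ increases by at most $o(1)$, so $v\ge c$.

This set is compact and forward invariant under Eq. (B.2). By Lemma 4 and LaSalle's principle, every trajectory of Eq. (B.2) in it tends to $(b,0)$. The convergence is uniform, by Dini's theorem applied to $\ell$. By Gronwall's inequality, the perturbed trajectory enters any prescribed neighborhood of $(b,0)$ in bounded time.

At $(b,0)$, the gradient of $\ell$ vanishes. Its Hessian $H$ is the covariance matrix of $(x\tanh bx,\,x^2/2)$, which is positive definite. Near this point,

$$\tfrac d{dt}\big[(v-b)^2+\tfrac a2\big]=-2(v-b)\ell_v-2a\ell_a+O(j)\le-cd^2+Cj.$$

So the trajectory stays close to $(b,0)$, and $\int d^2\le C$.

Next, $\frac d{dt}\ell_v=-\ell_{vv}\ell_v+O(d^2+j)$ with $\ell_{vv}\ge c$, which gives $\int|\ell_v|\le C$. Finally, since $a\ge0$,

$$\lambda=-2\frac{H_{va}}{H_{vv}}\ell_v-2\frac{\det H}{H_{vv}}a+O(d^2)\le C(|\ell_v|+d^2).$$

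Hence $\int\lambda^+\le C$. ∎

## Appendix C. The plateau

In this Appendix, all units belong to the background. When $A$ has eigenvalues bounded away from one, Lemma 1 gives

$$B=s_*I-(I-A)^{-1}+O(r).\tag{C.1}$$

### C.1. Fitting the covariance

Let $a(t)$ solve $\dot a=2a\,[s_*-(1-a)^{-1}]$ with $a(t)\sim Pe^{2b^2t}$ at $-\infty$. It is a translate of a fixed function that increases from $0$ to $a_*$, with exponential convergence at both ends. Define $t_0$ by $a(t_0)=a_*-\Lambda^{-2}$. Then $t_0<0$, $|t_0|=O(\Lambda)$ and $\int_{-\infty}^{t_0}a=O(\log\Lambda)$.

Let $\varphi(t)=\max_\mu|\sqrt{P/a}\,w_\mu-g_\mu|/|g_\mu|$, which tends to zero at $-\infty$. While $\varphi\le P^{-1/4}$, conditions (G1) and (G2) give

$$A=a\big[I+O(\varphi+\rho)\big],\qquad r\le Ca^2/P,\qquad|w_\mu|^2\le Ca\Lambda/P.$$

By Eq. (C.1), $B=\frac{\dot a}{2a}I+O(a(\varphi+\rho))$. Eq. (A.1) then gives $\dot\varphi\le Ca(\varphi+\rho)$. By Gronwall's inequality, $\varphi\le\Lambda^C/\sqrt P$ up to $t_0$. At time $t_0$, we therefore have

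$$\sqrt{P/a_*}\,w_\mu=g_\mu+O(\Lambda^{-3/2}),\qquad\|B\|+\|A-a_*I\|=O(\Lambda^{-2}).$$

### C.2. The race

Reset the clock so that $t_0=0$. Put $\nu=3\kappa a_*/P$ and $\tilde B=B+\nu I$. Let $t_1$ be the first time at which one of the following conditions fails:

$$t<P,\qquad\|A-a_*I\|<\Lambda^{-1},\qquad\int_0^t\|\tilde B\|<\Lambda^{-7/4},\qquad\max_{\mu,k}|w_{\mu k}|<\rho.\tag{C.2}$$

We show that only the last one can fail.

Before $t_1$, we have $r\le C\rho^2$. Eq. (C.1) gives $\|A-a_*I\|\le C(\|B\|+\rho^2)$. By Lemma 1, the moments of $p_W$ are those of $\mathcal N(0,s_*I)$ up to $O(\|B\|+\rho^2)$, which is $O(1/\Lambda)$. Eq. (A.1) becomes

$$\dot w_{\mu k}=(Bw_\mu)_k+\kappa w_{\mu k}^3+O\big((\|B\|+\rho^2)|w_\mu|^3\big).\tag{C.3}$$

In particular, $\dot w_{\mu k}=-\nu w_{\mu k}+\kappa w_{\mu k}^3+O(\chi|w_\mu|)$, where $\chi=\|\tilde B\|+\rho^4$ has integral at most $2\Lambda^{-7/4}$.

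**An approximate conserved quantity.** Define

$$y_\mu=e^{\nu t}\sqrt{P/a_*}\,w_\mu,\qquad\varsigma=\frac{1-e^{-2\nu t}}3,\qquad\tilde g_{\mu k}=\frac{y_{\mu k}}{\sqrt{1+\varsigma y_{\mu k}^2}}.$$

Then $\dot y_{\mu k}=\frac12\dot\varsigma\,y_{\mu k}^3+O(\chi|y_\mu|)$. Differentiating $\tilde g_{\mu k}$ cancels the cubic term, so

$$|\dot{\tilde g}_{\mu k}|\le C\chi|y_\mu|,\qquad y_{\mu k}^{-2}=\tilde g_{\mu k}^{-2}-\varsigma.\tag{C.4}$$

Since $|y_\mu|\le C\Lambda$, we get $\tilde g_{\mu k}=g_{\mu k}+O(\Lambda^{-3/4})$. Thus $\tilde g_{\mu k}^2=g_{\mu k}^2+o(1)$, uniformly. Applying Eq. (C.4) to a winner shows that $\varsigma\le(1+o(1))/(2\Lambda)$. Hence $t_1=O(P/\Lambda)$.

For a unit with $|g_\mu|^2\le\Lambda$, we have $\varsigma\tilde g_{\mu k}^2\le2/3$, and so $|y_\mu|\le C(1+|g_\mu|)$. A second use of Eq. (C.4) gives $\tilde g_\mu=g_\mu+O(\Lambda^{-5/4})$, and then $y_\mu=g_\mu+O((1+|g_\mu|^3)/\Lambda)$. There are at most $P^{2/3}$ other units. By (G1),

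$$\sum_\mu w_{\mu k}^3w_{\mu l}=\frac{a_*^2}P\big[3\delta_{kl}+O(1/\Lambda)\big],\qquad r=O(1/P).$$

**Control of the covariance.** Inserting these sums in Eq. (C.3) gives

$$\dot A=2a_*\tilde B+O\big((\|\tilde B\|+1/P)/\Lambda\big).$$

We also have $\dot B=-\operatorname{Cov}_W(xx^T,\dot h)$, where

$$\dot h=\sum_\mu(\dot w_\mu\cdot x)\tanh(w_\mu\cdot x)=\tfrac12x^T\dot Ax+O\big((\|B\|+\rho^2)r\big).$$

Under $\mathcal N(0,s_*I)$, the covariance of $xx^T$ with $\frac12x^T\dot Ax$ is $s_*^2\dot A$. Therefore

$$\dot{\tilde B}=-2a_*s_*^2\tilde B+O\big((\|\tilde B\|+1/P)/\Lambda\big).$$

It follows that $\|\tilde B(t)\|\le C\Lambda^{-2}e^{-ct}+C/(P\Lambda)$. Both $\int\|\tilde B\|$ and $\|A-a_*I\|$ are thus $O(\Lambda^{-2})$, and the first three conditions in Eq. (C.2) cannot fail.

**The end of the plateau.** At $t_1$, the largest entry has modulus $\rho$. With $\gamma=\max_k\gamma_k$, Eq. (C.4) gives

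$$\varsigma(t_1)=\gamma^{-2}-(a_*+o(1))\Lambda^{-2}.$$

In particular, $t_1$ is of order $P/\Lambda$. The same equation gives

$$\frac{\rho^2}{w_{\mu_kk}^2}=1+\frac{\gamma^2-\gamma_k^2}{4a_*}+o(1).$$

By (G2), the corresponding ratio for $\mu\ne\mu_k$ is larger by at least $\eta/(4a_*)-o(1)$. For a constant $c_0>0$, all $\mu\ne\mu_k$ and all $l\ne k$, we conclude that at time $t_1$

$$\begin{gathered}c_0\rho\le|w_{\mu_kk}|\le\rho,\qquad|w_{\mu k}|\le(1-c_0)|w_{\mu_kk}|,\qquad|w_{\mu_kl}|\le C/\sqrt P,\\ r\le C/P,\qquad A=a_*I+O(\rho^2).\end{gathered}\tag{C.5}$$

Moreover, $w_{\mu_kk}$ has the sign of $g_{\mu_kk}$.

## Appendix D. The takeover

Relabel the units and change their signs so that $\mu_k=k$ and $v_k:=w_{kk}>0$. From now on, the background consists of the units $\mu>K$. This does not affect Eq. (C.5). Reset the clock so that $t_1=0$, and let

$$\bar T=\max_k\frac1{\kappa v_k(0)^2}=O(\rho^{-2}),\qquad\varepsilon=\frac\Lambda P=\frac{\rho^2}\Lambda=\frac\rho{\sqrt P}.$$

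### D.1. Distance from a factorized student

Let $a_k=A_{kk}$, $\lambda_k=\lambda(v_k,a_k)$ and $q=\bigotimes_kq_{v_k,a_k}$. Define

$$\zeta_k=\sum_{l\ne k}w_{kl}x_l,\qquad u_1=\sum_k\zeta_k\tanh(v_kx_k),\qquad u_2=\sum_{k<l}A_{kl}x_kx_l,$$

and set $u=u_1+u_2$ and $J=\mathbb E_qu^2$. Our Lyapunov function is $\mathcal E=\mathcal E_1+\mathcal E_2$, where

$$\mathcal E_1=\sum_{k\ne l}w_{kl}^2,\qquad\mathcal E_2=\sum_{k<l}\frac{A_{kl}^2}{a_k+a_l+\rho^2}.$$

Here and below, $k$ and $l$ range over $1,\dots,K$. By Eq. (C.5), $\mathcal E(0)\le C/P$.

Let $t_2\le\bar T$ be the largest time before which

$$\ell(v_k,a_k)<\ell_0+1,\quad v_k>\tfrac12v_k(0),\quad\max_{\mu>K}|w_\mu|<\rho\log\Lambda,\quad\mathcal E+r+\int_0^tJ<\varepsilon.\tag{D.1}$$

We work on $[0,t_2]$ and improve each of these bounds. Put $j=\sqrt J+\varepsilon$. By the Cauchy–Schwarz inequality,

$$\int j\le\sqrt{\bar T\varepsilon}+\bar T\varepsilon\le C\Lambda^{-1/2}.$$

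The function $h$ is admissible, $u=O(\sqrt\varepsilon)$, and

$$h=\sum_k\big[\phi(v_kx_k)+\tfrac12a_kx_k^2\big]+u+O(\varepsilon).$$

For $f=O(1)$, Lemma 1 gives

$$\mathbb E_Wf=\mathbb E_qf+\mathbb E_q[fu]+O(\varepsilon)=\mathbb E_qf+O(j).\tag{D.2}$$

The term $\mathbb E_q[fu]$ vanishes if $f$ is even in every coordinate. In particular, $B_{kk}=\lambda_k+O(\varepsilon)$, and $B_{kl}=O(j)$ for $k\ne l$.

### D.2. The winners

We use the expansion

$$\tanh(w_k\cdot x)=\tanh(v_kx_k)+\zeta_k\operatorname{sech}^2(v_kx_k)+\tfrac12\zeta_k^2\tanh''(v_kx_k)+O(\mathcal E^{3/2}).\tag{D.3}$$

Multiply it by $x_k$ and apply $\Delta$. By Eq. (D.2), the first three terms give $-\ell_v+O(\varepsilon v_k)$, $O(\sqrt{\mathcal E}j)$ and $O(\mathcal Ev_k)$, respectively. We have $\sqrt{\mathcal E}\le v_k$ by Eq. (D.1). Using also Eq. (A.1) for the background, we get

$$\dot v_k=-\ell_v(v_k,a_k)+O(jv_k),\qquad\dot a_k=2a_k\lambda_k+O(j).$$

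Lemma 5 thus applies to every $k$, and it improves the first two bounds in Eq. (D.1). We choose $v_0$ small in terms of $b$ and $c_0$.

Let $t_k'$ and $d_k$ be as in that lemma, and let $\mathbf 1_k$ be the indicator of $t\le t_k'$. Define

$$\lambda^+=\sum_k\lambda_k^+,\qquad\bar v=\sum_k\mathbf 1_kv_k,\qquad\omega=j+\rho+\sum_k\big[|\lambda_k|+\mathbf 1_kv_k^2+(1-\mathbf 1_k)d_k\big].$$

Since $|\lambda_k|\le Cd_k$, Lemma 5 gives

$$\int\Big(j+\lambda^++\omega^2+\rho\bar v+\frac{\bar v^2}\Lambda\Big)\le C,\qquad\int\omega\le\frac C\rho.\tag{D.4}$$

### D.3. The losers

For a symmetric product measure,

$$\mathbb E\big[x_k(w\cdot x)^3\big]=w_k^3\,\mathbb Ex_k^4+3w_k\sum_{l\ne k}w_l^2\,\mathbb Ex_k^2\,\mathbb Ex_l^2,$$

where $w_k$ denotes a coordinate of the vector $w$. Combining this identity with Eqs. (A.1), (B.1) and (D.2), we obtain for $\mu>K$

$$\dot w_{\mu k}=(Bw_\mu)_k+\kappa\mathbf 1_kw_{\mu k}^3+O(\omega|w_\mu|^3).\tag{D.5}$$

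Thus $\dot w_{\mu k}=\lambda_kw_{\mu k}+\kappa\mathbf 1_kw_{\mu k}^3+f$, where

$$\int|f|\le C\rho\Lambda^{-1/2}\log\Lambda+C\rho^2\log^3\Lambda=o(\rho).$$

Up to $t_k'$, comparison of integral inequalities shows that $|w_{\mu k}|$ is at most the solution of

$$\dot{\bar w}=|\lambda_k|\bar w+\kappa\bar w^3,\qquad\bar w(0)=(1-c_0/2)\,v_k(0).$$

Let $X(t)=\int_0^t|\lambda_k|$. By Lemma 5(a) and the choice of $v_0$,

$$e^{2X}\bar w^{-2}=\bar w(0)^{-2}-2\kappa\int_0^te^{2X}\ge\frac{(1-c_0/2)^{-2}-1-C_bv_0^2}{v_k(0)^2}\ge\frac c{\rho^2}.$$

After $t_k'$, the cubic term is absent and $\int\lambda_k^+\le C$. Hence $|w_\mu|\le C\rho$ throughout, which improves the third bound in Eq. (D.1).

Eq. (A.1) now gives $\frac d{dt}|w_\mu|\le C(\lambda^++j+\rho^2)|w_\mu|$. So $|w_\mu(t)|\le C|w_\mu(0)|$, and

$$r\le C/P,\qquad\sum_{\mu>K}|w_\mu|^6\le C\rho^2/P=C\varepsilon^2.\tag{D.6}$$

### D.4. Stability of the factorization

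**What $J$ controls.** Write $\tanh(v_kx_k)=c_kx_k+R_k(x_k)$, with $R_k$ orthogonal to $x_k$ in $L^2(q)$. Then $0\le c_k\le v_k$, and

$$u=\sum_{k<l}(A_{kl}+c_kw_{kl}+c_lw_{lk})\,x_kx_l+\sum_{k\ne l}w_{kl}\,x_lR_k(x_k).$$

All terms of this sum are orthogonal in $L^2(q)$. After $t_k'$ we have $v_k\ge c$, so $\mathbb E_qR_k^2\ge c$ and $|w_{kl}|\le C\sqrt J$. With $n=\sqrt J+\bar v\sqrt{\mathcal E}$, it follows that $|A_{kl}|\le Cn$ for $k\ne l$, and that $u=O(n)$. Since $\mathbb E_*u=\mathbb E_qu=0$, Eq. (D.2) gives

$$\Delta u=-J+O(\varepsilon n).\tag{D.7}$$

**Derivative of $\mathcal E_1$.** We have $\frac12\dot{\mathcal E}_1=\sum_k\Delta[\zeta_k\tanh(w_k\cdot x)]$. Insert Eq. (D.3). Its third term is odd in $x_k$, so it contributes nothing under $p_*$ or $q$. Therefore

$$\tfrac12\dot{\mathcal E}_1=\Delta u_1+\sum_{k\ne l}w_{kl}^2\,(\mathbb E_*-\mathbb E_q)\big[x_l^2\operatorname{sech}^2(v_kx_k)\big]+O(j\mathcal E).$$

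The coefficient of $w_{kl}^2$ equals

$$\lambda_l\,\mathbb E_q\operatorname{sech}^2(v_kx_k)+s_*(\mathbb E_*-\mathbb E_q)\operatorname{sech}^2(v_kx_k).$$

Before $t_k'$, the second term is $O(v_k^2|\lambda_k|+v_k^4)=O(\omega^2)$. After $t_k'$, it is $O(d_k)=O(\omega)$, and $w_{kl}^2\le C\sqrt{J\mathcal E}$. Hence

$$\tfrac12\dot{\mathcal E}_1\le\Delta u_1+C(j+\lambda^++\omega^2)\mathcal E+C\omega j\sqrt{\mathcal E}.$$

**Derivative of $\mathcal E_2$.** Fix $k<l$, and put $D=a_k+a_l+\rho^2$ and $\vartheta=A_{kl}/D$. Then $\vartheta^2D\le\mathcal E$ and $\vartheta^2\le1/\Lambda$. This pair contributes

$$\vartheta\dot A_{kl}-\tfrac12\vartheta^2(\dot a_k+\dot a_l)$$

to $\frac12\dot{\mathcal E}_2$. Write $\dot A=BA+AB+\mathcal R$, where $\mathcal R$ comes from the last two terms of Eq. (D.5). The contribution splits into three parts.

- The diagonal of $B$ gives
$$\vartheta^2\big[(a_l+\rho^2)B_{kk}+(a_k+\rho^2)B_{ll}\big]\le C(\lambda^++j)\mathcal E.$$
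- The off-diagonal part of $B$ gives
$$\vartheta(a_k+a_l)B_{kl}+O(|\vartheta|jn)=A_{kl}B_{kl}+O\big(\rho j\sqrt{\mathcal E}+\Lambda^{-1/2}jn\big).$$
- Since $\mathbf 1_k\le Ca_k$, the last two terms of Eq. (D.5) are $O((a_k+\omega)|w_\mu|^3)$. By Cauchy–Schwarz and Eq. (D.6), the entries $\mathcal R_{kl},\mathcal R_{kk},\mathcal R_{ll}$ are $O(\varepsilon D+\varepsilon\omega\sqrt D)$. They give $O(\varepsilon n+\varepsilon\omega\sqrt{\mathcal E})$.

**Closing the estimate.** We have $\sum_{k<l}A_{kl}B_{kl}=\Delta u_2$. Adding the two derivatives and using Eq. (D.7), we find

$$\tfrac12\dot{\mathcal E}\le-J+C(j+\lambda^++\omega^2)\mathcal E+C\big(\omega j\sqrt{\mathcal E}+\varepsilon n+\Lambda^{-1/2}jn\big).$$

Substitute the definitions of $j$ and $n$, and use $\varepsilon=\rho/\sqrt P$ and $\rho\le\omega$. For large $P$, Young's inequality gives

$$\dot{\mathcal E}\le-J+C\Big(j+\lambda^++\omega^2+\rho\bar v+\frac{\bar v^2}\Lambda\Big)\Big(\mathcal E+\frac1P\Big).$$

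By Eq. (D.4) and Gronwall's inequality, $\mathcal E+\int J\le C/P$. Together with Eq. (D.6), this improves the last bound in Eq. (D.1). Hence $t_2=\bar T$.

### D.5. Proof of Theorem 2

Lemma 5 now applies on $[0,\bar T]$ with any sufficiently small $v_0$. The definition of $\bar T$ ensures that every $v_k$ reaches $v_0$. It reaches $b/2$ a bounded time later, while all entries other than $v_1,\dots,v_K$ remain $O(\rho)$. Since $v_0$ is arbitrary, this happens at time $(1+o(1))/(2\kappa v_k(0)^2)$ after the end of the plateau.

*Part (c).* Let $\varsigma=\varsigma(t_1)$. By the definition of $\varsigma$ and Eq. (C.4),

$$\frac{2\kappa a_*}P\,t_1=\varsigma+\tfrac32\varsigma^2+O(\Lambda^{-3}),\qquad\frac{2\kappa a_*}P\,\frac{1+o(1)}{2\kappa v_k(0)^2}=\gamma_k^{-2}-\varsigma+o(\Lambda^{-2}).$$

The shift $t_0=O(\Lambda)$ is negligible. Adding the two expressions gives

$$\frac{2\kappa a_*}P\,T_k=\gamma_k^{-2}+\tfrac32\gamma_k^{-4}+o(\Lambda^{-2}).$$

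This is Eq. (2), because $2\kappa a_*=4b^6/(3(1+b^2))$.

*Part (b).* We have $t_0<0$ and $t_0+t_1=(1-o(1))\min_kT_k$. The claim follows from Eq. (C.2) and Lemma 1.

*Part (a).* Apply Lemma 5(b) with $v_0$ depending only on $b$. A time $C(K,b)$ after $\max_kT_k$, all $d_k$ are small and $\mathcal E=o(1)$. Lemma 3 then holds at all later times and gives $Z\le C/(t-\max_kT_k)$. In the bounded interval before, $Z$ is bounded. Since $\operatorname{dist}^2\le2Z$, the proof is complete. ∎

## Appendix E. Winning and losing tickets

**Proof of Theorem 3(a).** The indices $\mu_k$ are independent and uniform, so they are distinct with probability $1-o(1)$. Given these indices and the $\gamma_k$, the other entries of row $k$ are independent Gaussians truncated to $[-\gamma_k,\gamma_k]$. Since $\gamma_k\to\infty$, the claim follows from the Poisson limit in Appendix A.3. ∎

**Proof of Theorem 3(b).** Eq. (1) factorizes on diagonal matrices, so $W_I(t)=v_*(t)I$. The first case in the proof of Lemma 4 shows that $v_*$ increases to $b$.

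As $G'\to I$, we have $W_{G'}\to W_I$ uniformly on $\mathbb R$. Indeed, Lemma 2 covers any half-line $(-\infty,T]$, and Lemma 3 with $P=K$ covers the remaining times. Finally, $G^{\rm win}S/\sqrt{2\log P}\to I$ in probability. The scaling identity in Lemma 2 gives the claim. ∎

**Proof of Theorem 3(c).** Up to a constant, $L(W)=\Phi(W)-\sum_\mu f(w_\mu)$, where

$$f(w)=\mathbb E_*\phi(w\cdot x)-\tfrac12|w|^2,\qquad\Phi(W)=\log\mathbb E_\tau\exp\sum_{\mu<\mu'}\tau_\mu\tau_{\mu'}\,w_\mu\cdot w_{\mu'}.$$

Jensen's inequality gives $\Phi\ge0$, with equality for orthogonal columns. At such points, $\nabla\Phi=0$ and $\nabla^2\Phi\succeq0$. Consider the orthogonal matrix

$$G_0=\frac1{\sqrt3}\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}\oplus I_{K-4}.$$

Let $o$ be one of its columns. By the symmetry of $p_*$ under signed permutations, $\nabla f(vo)$ is parallel to $o$, and $o$ is an eigenvector of $\nabla^2f(vo)$. The columns of $W_{G_0}$ therefore keep their directions. Their lengths obey $\dot v=m(v)-v$, where

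$$m(v)=\mathbb E_*\big[(o\cdot x)\tanh(v\,o\cdot x)\big].$$

The function $m$ is bounded and strictly concave on $v>0$, with $m'(0)=s_*>1$. So $v$ converges to the unique positive fixed point $v_o$, and $m'(v_o)<1$.

Put $b'=b/\sqrt3$, and let $z$ be a scalar standard Gaussian. For every $\tau$, we have $|b\,o\cdot\tau|\ge b'$. The Gaussian average of an increasing function of the modulus increases with the modulus of the mean. Hence

$$m(b')\ge\mathbb E\big[(b'+z)\tanh(b'(b'+z))\big]=b',$$

and so $v_o\ge b'$. For a unit vector $e\perp o$, conditioning on $\tau$ and using the same monotonicity gives

$$\begin{aligned}1+e^T\nabla^2f(v_oo)\,e&\le s_*\,\mathbb E\operatorname{sech}^2\big(b'(b'+z)\big)=s_*e^{-b'^2/2}\,\mathbb E\operatorname{sech}(b'z)\\&\le\sqrt{3\pi/2}\,(b+1/b)\,e^{-b^2/6}.\end{aligned}$$

The last expression is less than $0.65$ for $b\ge4$. Thus $\nabla^2f(v_oo)$ is negative definite, and $W_{G_0}$ converges to a nondegenerate local minimum of $L$.

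This minimum is not global. Along the first column of $G_0$, the teacher's marginal is a mixture of four distinct unit-variance Gaussians, while the student's is a mixture of two.

The whole trajectory stays a positive distance from the one-to-one matrices. By Lemma 2 and asymptotic stability, the same conclusions hold for all $G'$ in a neighborhood of $G_0$. This neighborhood has positive Gaussian measure. ∎

**Proof of the Corollary.** Since $\max_kT_k=o(P)$, item 1 follows from Theorems 1 and 2(a).

For fixed $P$, Theorem 1 applies simultaneously to the finitely many choices of $K$ columns of $\Gamma$, and hence to student B. Choose $C_\epsilon$ so that $\sqrt K\,(b-v_*(C_\epsilon))<\epsilon/2$. Theorem 3(b) then gives the claim about B. For student A, $W_{G'}(t)\to0$ as $t\to-\infty$, and the law of $G'$ does not depend on $P$. This proves item 2.

The last statement follows from Theorems 1 and 3(c). ∎

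## Appendix F. The large-$N$ limit

Here $P$ is fixed and constants may depend on it. The notation $o(1)$ refers to $N\to\infty$, and estimates hold with probability $1-o(1)$. By tightness, we may assume $\|G\|\le C$. We work in a fixed ball $\|\theta\|\le R$ that contains the reference trajectories below with a margin. The comparisons show that $\theta$ does not leave it.

### F.1. Estimates on the gradient

Let $\Gamma_\perp=\Gamma-UG$ and $V=\Gamma_\perp(\Gamma_\perp^T\Gamma_\perp)^{-1/2}$. Let $\mathcal V$ be the span of the columns of $U$ and $V$. We have $\|\theta^*-bU\|\le N^{-0.4}$. Every unit vector in $\mathcal V$ has entries bounded by $\iota=C\sqrt{\log N/N}$.

With $x=bU\tau+z\in\mathbb R^N$, define

$$\bar F_\mu(\theta)=\mathbb E\big[x\tanh(\theta_\mu\cdot x)\big]-\nabla_{\theta_\mu}\log\mathbb E_{\tau'}e^{|\theta\tau'|^2/2},$$

where $\tau'$ is uniform on $\{-1,+1\}^P$. This field preserves $\mathcal V^P$. In the coordinates $\theta=UW+VY$, it is smooth and independent of $N$, and $\bar F(UW)=UF(W)$.

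Put $H=\frac1M\sum_a\sigma^a(\sigma^a)^T-I$ and $\epsilon_N=\sqrt{N\log N/M}+1/N$.

**Lemma 6.** *The following hold uniformly on $\|\theta\|\le R$.*

*(i) The field $\hat F$ is $C$-Lipschitz, and $D\hat F\preceq(b^2+o(1)+C\|\theta\|^2)I$.*

*(ii) We have $\|H-b^2UU^T\|_{\rm op}\le C(\epsilon_N+N^{-0.4})$ and*

$$\|\hat F(\theta)-H\theta\|\le C\min\big(N\|\theta\|^3,\ \|\theta\|^3+\epsilon_N\|\theta\|\big).$$

*(iii) For $\theta\in\mathcal V^P$, we have $\|\hat F(\theta)-\bar F(\theta)\|\le C(\epsilon_N+N^{-0.9}+N^{-0.4}\|U^T\theta\|)$.*

*Proof.* The teacher's hidden layer has weights $\exp\sum_i\phi((\theta^*\tau)_i)$, so its law is uniform up to $O(N^{-0.4})$. Given $\tau$, the $\sigma_i$ are independent with means $\tanh((\theta^*\tau)_i)$. Hence unit linear forms in $\sigma$ are uniformly sub-Gaussian, and $\mathbb E\sigma\sigma^T=I+b^2UU^T+O(N^{-0.4})$ in operator norm.

Consider the functions $(e\cdot\sigma)\tanh(t\,e'\cdot\sigma)/t$, for unit vectors $e,e'$ and $0\le t\le R$, extended by continuity at $t=0$. They are uniformly subexponential and $CN^2$-Lipschitz in $(e,e',t)$. Apply Bernstein's inequality on a net of mesh $N^{-3}$, which has size $e^{CN\log N}$. All their empirical means are then within $C\epsilon_N$ of their expectations. The case $t=0$ gives the bound on $H$.

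The model term of $\hat F$ is the gradient of $\log\mathbb E_{\tau'}\exp\sum_i\phi((\theta\tau')_i)$. Let $\langle\cdot\rangle$ denote the corresponding Gibbs average. The Hessian of this function in a direction $\psi$ is

$$\Big\langle\sum_i\operatorname{sech}^2((\theta\tau')_i)\,(\psi\tau')_i^2\Big\rangle+\operatorname{Var}\big(\tanh(\theta\tau')\cdot\psi\tau'\big)=\big(1+O(\|\theta\|^2)\big)\|\psi\|^2.$$

The derivative of the data term is block diagonal, with blocks between $0$ and $I+H$. This proves (i).

For the remainder in (ii), use $|\tanh y-y|\le|y|^3$. The first bound follows from $|\theta_\mu\cdot\sigma|\le\sqrt N|\theta_\mu|$ and $\|H\|_{\rm op}\le C$. The second follows from the concentration estimate and the sub-Gaussian moments.

For (iii), the model terms of $\hat F$ and $\bar F$ differ by $O(\sqrt N\iota^3+N\iota^4)=O(N^{-0.9})$. In the expected data term, condition on $\tau$ and replace the $\sigma_i$ one at a time by $\mathcal N((\theta^*\tau)_i,1)$. The first three moments change by $O(\iota^3)$, $O(\iota^2)$ and $O(\iota)$. The $p$-th derivative of $(e\cdot\sigma)\tanh(\theta_\mu\cdot\sigma)$ in $\sigma_i$ is $O(|e_i|\iota^{p-1}+|e\cdot\sigma|\iota^p)$. Each replacement therefore costs $O(|e_i|\iota^3+\iota^4)$, for a total of $O(N^{-0.9})$.

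By Gaussian integration by parts, the resulting data term is

$$\mathbb E\big[\theta^*\tau\tanh(\theta_\mu\cdot x)\big]+\theta_\mu\,\mathbb E\operatorname{sech}^2(\theta_\mu\cdot x),\qquad x=\theta^*\tau+z.$$

It is smooth in $\theta_\mu$, $\theta^*$ and the law of $\tau$. When $U^T\theta_\mu=0$, it does not depend on the last two. Replacing them by $bU$ and the uniform law thus costs $O(N^{-0.4}|U^T\theta_\mu|)$. ∎

### F.2. Leaving the initial condition

We show that for every large fixed $T_0$, with $C$ independent of $T_0$,

$$\begin{gathered}\|\theta(t_N-T_0)-e^{-b^2T_0}UG\|\le Ce^{-3b^2T_0}+o(1),\\\sup_{t\le t_N-T_0}\|U^T\theta(t)\|\le Ce^{-b^2T_0}+o(1).\end{gathered}\tag{F.1}$$

**Protocol ML.** Let $n(t)=\delta e^{b^2t}$, and define $t_N$ by $n(t_N)=1$. Then $\epsilon_Nt_N\to0$. By Lemma 6(ii), $H$ has $K$ eigenvalues $b^2+o(1/t_N)$, and its other eigenvalues are $o(1/t_N)$.

The projector $\Pi$ on the top $K$ eigenvectors is within $o(1)$ of $UU^T$. The difference has rank at most $2K$ and is independent of $\Gamma$, so $\Pi\Gamma=UG+o(1)$. Thus

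$$e^{Ht}\theta(0)=n(t)\big(UG+o(1)\big)+O(\delta\sqrt N).$$

While $\|\theta(t)-e^{Ht}\theta(0)\|\le n(t)$, Duhamel's formula gives

$$\frac{\|\theta(t)-e^{Ht}\theta(0)\|}{n(t)}\le2\int_0^t\frac{\|\hat F(\theta)-H\theta\|}n\le C\big(N^{5/2}\delta^2+n(t)^2+\epsilon_Nt_N\big).$$

Here we used the first remainder bound of Lemma 6(ii) when $n\le\delta\sqrt N$, and the second afterwards. The right side is less than one up to $t_N-T_0$, and Eq. (F.1) follows.

**Protocol LD.** Over times of order $\log N$, both the prior term and the process $\sqrt{2/M}\,\mathcal B$ are $O(N^{-0.9})$. Subtracting the latter from $\theta$ and using Lemma 6(i), we may assume $\dot\theta=\hat F(\theta)+O(N^{-0.9})$.

Let $\bar\theta=UW+VY$ follow $\bar F$ from the same initial condition. Then $W(0)=\delta G$ and $Y(0)=\beta I+O(N^{-0.4})$.

The field $\bar F$ has the solution $W=0$, $Y=y(t)I$, where $\dot y=-y\,\mathbb E\tanh^2(yz)$ and $y(0)=\beta$. The function $y$ decreases to zero. Along this solution, the linearization in $W$ is multiplication by the scalar

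$$\varrho(t)=(1+b^2)\,\mathbb E\operatorname{sech}^2(y(t)z)-1,$$

which increases to $b^2$. Let $n(t)=\delta\exp\int_0^t\varrho$, and define $t_N$ by $n(t_N)=1$. Then $t_N\sim\log N/(2b^2)$, $n(t_N-T_0)\to e^{-b^2T_0}$ and $\int_0^tn^2\le Cn(t)^2$.

The $W$ component of $\bar F$ is odd in $W$. The $Y$ component is even in $W$, odd in $Y$, and has no linear part at the origin. With $D=Y-yI$, we therefore have

$$\dot W=\varrho W+O\big((\|D\|+\|W\|^2)\|W\|\big),$$

$$\|\dot D\|\le C\big(y^2+\|D\|^2+\|W\|^2\big)\|D\|+Cy\|W\|^2.$$

Suppose that $t\le t_N-T_0$, that $\|W\|\le(\|G\|+1)n$, and that $\|D\|$ is below a small constant. After a bounded initial time, the growth rate in the second inequality is at most $b^2/10$. Apply Gronwall's inequality and split the forcing at $t_N/2$, after which $y=o(1)$. This gives $\|D\|\le N^{-0.3}+o(n^2)$. The first equation then gives

$$W=n\big(G+O(n^2)+o(1)\big).$$

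Both assumptions therefore persist up to $t_N-T_0$, where $Y=o(1)$. So $\bar\theta$ satisfies Eq. (F.1).

It remains to bound $d=\|\theta-\bar\theta\|$. By Lemma 6(i) and (iii),

$$\dot d\le\big(b^2+o(1)+C\|\bar\theta\|^2+Cd^2\big)d+C\big(N^{-0.9}+N^{-0.4}n\big).$$

For large $T_0$ and small $d$, the rate is at most $1.1\,b^2$ after a bounded initial time. Since $n\le\delta e^{b^2t}$, we obtain $d\le CN^{-0.9}e^{1.1b^2t_N}=N^{-0.35+o(1)}$. This proves Eq. (F.1).

### F.3. Proof of Theorem 1

Let $d(t)=\|\theta(t_N+t)-UW_G(t)\|$. By Eq. (F.1) and Lemma 2, $d(-T_0)\le Ce^{-3b^2T_0}+o(1)$. Lemma 6 gives

$$\dot d\le\big(b^2+o(1)+C\|W_G\|^2+Cd^2\big)d+o(1).$$

The integral of $\|W_G\|^2$ over $(-\infty,T]$ is bounded. While $d$ is small, the rest of the rate is at most $2b^2$. Hence $d\le C_Te^{-b^2T_0}+o(1)$ on $[-T_0,T]$. Letting $N\to\infty$ and then $T_0\to\infty$ proves the first claim. The second is contained in Eq. (F.1). ∎
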